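# Bicausal Optimal Transport for Random Walks on Random Graphs via Maximum Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the best bicausal coupling needs to bring together two random walks on a typical graph. For the Erdős–Rényi graph with mean degree $d$ between a power of $\log n$ and $o(n)$, we determine the optimal expected coupling time up to a factor $1+o(1)$, simultaneously for all pairs of starting vertices. The answer is an explicit expression in Poisson tails and the Karp–Sipser matching function. It is not monotone in the density. It is asymptotic to $1.838\ldots n^{1/3}$ at $d=n^{1/3}$ and to $2\sqrt n\log\log n/\log n$ at $d=n^{1/2}$, and its exponent follows the same zigzag as the cop number. We also show that the optimal coupling time is asymptotically exponential, and that the greedy Wasserstein coupling is asymptotically optimal exactly when $d/\sqrt{n\log n}\to\infty$.

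## 1 Introduction

Let $P$ be a transition kernel on a finite set $S$. For $x,y\in S$ let $\mathcal C(x,y)$ be the set of probability measures on $S\times S$ with marginals $P(x,\cdot)$ and $P(y,\cdot)$. A coupling $(X_t,Y_t)_{t\ge0}$ of two copies of the chain is *bicausal* if the law of $(X_{t+1},Y_{t+1})$, given the past of both copies, always lies in $\mathcal C(X_t,Y_t)$. It is *Markovian* if this law is a fixed function of $(X_t,Y_t)$.

For copies started at $x$ and $y$, let $W(x,y)$ and $W_{bc}(x,y)$ be the infima of $\mathbb E\sum_{t\ge0}I\{X_t\ne Y_t\}$ over all couplings and over bicausal couplings, respectively. Maximal coupling (Griffeath, 1975) gives $W(x,y)=\sum_t\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV}$. Bicausally coupled copies can be made to move together once they meet, so
$$
W_{bc}(x,y)=\inf_{\text{bicausal}}\mathbb E[\tau],\qquad \tau=\inf\{t\ge0:X_t=Y_t\}.
$$
Write $\sigma(f)$ for $\int f\,d\sigma$. Moulos (2020, Theorem 1) proves the Bellman equation
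$$
W_{bc}(x,y)=1+\min_{\sigma\in\mathcal C(x,y)}\sigma(W_{bc}),\qquad x\ne y, \tag{1}
$$
and shows that optimal Markovian couplings exist and attain the minimum in (1).

Optimal bicausal couplings are known explicitly for some highly structured processes. These include two-state chains (Moulos, 2020), the hypercube (Connor and Jacka, 2008) and certain Lévy processes (Kendall, Majka and Mijatović, 2022). They can be less efficient than maximal couplings (Burdzy and Kendall, 2000), and on specially constructed instances they are exponentially slower (Kumar and Ramesh, 2001). On random graphs, the meeting time of *independent* walks has been studied by Cooper, Frieze and Radzik (2009) and by Koval, Peres and Trapman (2026). Here we solve (1), to first order, for the walk on a typical graph of given density.

Let $G=G(n,p)$, let $d=np$, and let $P$ be simple random walk on $G$. We assume that
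$$
(\log n)^{C_0}\le d=o(n), \tag{2}
$$
where $C_0$ is a large absolute constant. Sparser graphs are not covered. Let $k\ge0$ be the unique integer for which
$$
\lambda:=d^{2k}/n\in[d^{-7/4},d^{1/4}).
$$
Karp and Sipser (1981) showed that the limiting fraction of vertices of $G(n,c/n)$ covered by a maximum matching is
$$
\gamma(c)=\min_{0\le t\le1}\left\{2-(1+ct)e^{-ct}-\exp(-ce^{-ct})\right\}.
$$
Put
$$
q_j=\mathbb P(\mathrm{Poisson}(\lambda)\ge j),\qquad a=\sum_{j\ge1}\gamma(dq_j),\qquad t_*=\frac{d^k}{a}. \tag{3}
$$
Our main result, Theorem 2, is that with high probability
$$
W_{bc}(x,y)=(1+o(1))\,t_*\qquad\text{for all }x\ne y.
$$
Sections 2 and 3 bound $W_{bc}$ on an arbitrary graph in terms of assignment problems. Section 4 solves a random assignment problem, and Section 5 transfers the solution to $G(n,p)$.

**Motivation.** With high probability all nontrivial eigenvalues of $P$ are $O(\sqrt{\log n/d})$ (Chung and Radcliffe, 2011), so $W=O(\log n/\log d)$. For $d=n^\alpha$ the unrestricted cost is therefore bounded, whereas $t_*$ is polynomial in $n$. Thus (3) gives the price of causality for a chain that was not designed to be difficult.

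Moulos (2020) also remarks that the Wasserstein coupling, which maximizes the chance of meeting at the next step, may be too greedy. In Section 6 we find the density at which it stops being optimal. We also see there that the exponent of $t_*$ is the zigzag function that Łuczak and Prałat (2010) found for the cop number of $G(n,p)$.

Throughout, $\Lambda=1+\lambda$, and $\tilde O(f)$ means $O(f\log^Cn)$ for an absolute constant $C$ that does not depend on $C_0$. Note that $k\le\log n$.

## 2 Markovian Couplings on a Graph

In this section and the next, the graph is deterministic and its degrees lie in $[\delta,\Delta]$. We write $\Gamma(x)$ for the set of neighbors of $x$.

*Example 1.* Let $\kappa(x,y)=\sum_z\min\{P(x,z),P(y,z)\}$. The Wasserstein coupling $Q_W$ makes the walks meet at the next step with the largest possible probability, which is $\kappa(x,y)$. Otherwise it moves them independently according to the residual laws. Hence
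$$
\frac1{\max_{u\ne v}\kappa(u,v)}\le W_{bc}(x,y)\le\mathbb E^{Q_W}_{x,y}[\tau]\le\frac1{\min_{u\ne v}\kappa(u,v)},\qquad x\ne y. \tag{4}
$$

One can also use the next step to prepare a later meeting.

*Example 2.* A *matching* is a set $\mathcal M\subseteq\Gamma(x)\times\Gamma(y)$ whose pairs have distinct first coordinates and distinct second coordinates. Put mass $1/\Delta$ on each of its pairs, and couple the remaining mass arbitrarily. This gives $\sigma\in\mathcal C(x,y)$ with
$$
\sigma(f)\ge\frac1\Delta\sum_{(u,v)\in\mathcal M}f(u,v)\qquad\text{for all }f\ge0. \tag{5}
$$

When $\delta$ is close to $\Delta$, no coupling does much better than those of Example 2. For any $\sigma\in\mathcal C(x,y)$ the matrix $\delta\sigma$ is doubly substochastic, and so it is a convex combination of matchings. Therefore
$$
\sigma(f)\le\frac1\delta\max_{\mathcal M}\sum_{(u,v)\in\mathcal M}f(u,v)\qquad\text{for all }f\ge0. \tag{6}
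$$

## 3 Bounds on the Transportation Cost via Dynamic Programming

Fix $k\ge1$. A walk is *non-backtracking* if it never reverses the step it has just taken. Let $N_\ell(x,y)$ count the non-backtracking walks of length $\ell$ from $x$ to $y$, so that $N_0(x,y)=I\{x=y\}$. Put
$$
B=\max\{N_{2j}(x,y):x\ne y,\ 1\le j\le k\}.
$$

A *bridge* from $x$ to $y$ is a non-backtracking walk $(x,w_0,w_1,\dots,w_{2k},y)$ with $w_0\ne w_{2k}$. A set of bridges is *matched* if any two of its members have the same $w_0$ exactly when they have the same $w_{2k}$. A matched set is *spread* if distinct members with the same $w_0$ differ both in $w_1$ and in $w_{2k-1}$.

Let $F^+(x,y)$ and $F^-(x,y)$ be the largest sizes of a matched set and of a spread set, respectively. Put
$$
F^+=\max_{x\ne y}F^+(x,y),\qquad F^-=\min_{x\ne y}F^-(x,y).
$$

**Theorem 1.** *If $\delta\ge8$ and $F^->2B^2$, then for all $x\ne y$*
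$$
\Big(1-\frac B{\delta-5}\Big)\frac{\delta(\delta-4)^k}{F^+}\le W_{bc}(x,y)\le\frac{\Delta^{k+1}}{F^--2B^2}.
$$

*Proof.* For the lower bound let $\theta=1/(\delta-4)$. Define $h=1$ on the diagonal and $h=\sum_{j=1}^k\theta^jN_{2j}$ off it. Off the diagonal, $h\le B/(\delta-5)$.

Fix $x\ne y$ and $\sigma\in\mathcal C(x,y)$. All entries, row sums and column sums of $\sigma$ are at most $1/\delta$. In particular the diagonal has mass at most $N_2(x,y)/\delta$.

For $1\le j\le k$, we bound $\sum_{u\ne v}\sigma(u,v)N_{2j}(u,v)$ by splitting the walks $(u=w_0,\dots,w_{2j}=v)$ that it counts into three classes.

- If $w_1\ne x$ and $w_{2j-1}\ne y$, then $(x,w_0,\dots,w_{2j},y)$ is non-backtracking. These walks contribute at most $N_{2j+2}(x,y)/\delta$. For $j=k$ we use instead the bound $F^+/\delta$, which follows from (6).
- If $w_1=x$ and $w_{2j-1}\ne y$, then $(w_1,\dots,w_{2j},y)$ is counted by $N_{2j}(x,y)$ and determines $v$. Summing over $u$, these walks contribute at most $N_{2j}(x,y)/\delta$. The symmetric case obeys the same bound.
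- If $w_1=x$ and $w_{2j-1}=y$, the contribution is at most $N_{2j-2}(x,y)$.

In the resulting bound for $\sigma(h)$, the coefficient of $N_{2j}(x,y)$ for $1\le j\le k$ is at most
$$
\theta^j\Big(\frac1{\theta\delta}+\frac2\delta+\theta\Big)=\theta^j\Big(1-\frac2\delta+\frac1{\delta-4}\Big)\le\theta^j .
$$
Since $N_0(x,y)=0$, we get $\sigma(h)\le h(x,y)+\theta^kF^+/\delta$. For a bicausal coupling with $\mathbb E[\tau]<\infty$, optional stopping now gives $1\le h(x,y)+\mathbb E[\tau]\,\theta^kF^+/\delta$. This is the lower bound.

For the upper bound let $N^*_{2j}(x,y)$ be the largest number of non-backtracking walks of length $2j$ from $x$ to $y$ with distinct second vertices and distinct penultimate vertices. Define $g=1$ on the diagonal and $g=\max_{1\le j\le k}\Delta^{-j}N^*_{2j}$ off it. Then $0\le g\le1$.

Fix $x\ne y$ and an index $j$ that attains the maximum. The second and penultimate vertices of the corresponding walks form a matching $\mathcal M_1$ of size $N^*_{2j}(x,y)\le B$. On each of its pairs $g\ge\Delta^{1-j}$.

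The pairs $(w_0,w_{2k})$ of a largest spread set form another matching $\mathcal M_2$. If such a pair carries $s$ bridges, then $s\le B$ and $g\ge s\Delta^{-k}$ on it. Delete the at most $2B$ pairs of $\mathcal M_2$ that conflict with $\mathcal M_1$, and apply (5) to the union. This produces $\sigma\in\mathcal C(x,y)$ with
$$
\sigma(g)\ge g(x,y)+\Delta^{-k-1}(F^--2B^2).
$$
The Markovian coupling formed from these measures satisfies $\Delta^{-k-1}(F^--2B^2)\,\mathbb E[\min\{t,\tau\}]\le1$ for every $t$. Letting $t\to\infty$ completes the proof. ∎

## 4 A Random Assignment Problem

We return to the parameters (2) and (3). The function $\gamma$ is nondecreasing and satisfies $ce^{-2c}\le\gamma(c)\le\min\{1,c\}$, where the lower bound counts isolated edges. It tends to $1$ at infinity, and we set $\gamma(\infty)=1$.

Asymptotic statements can be checked along subsequences. We may therefore assume that $c_j=\lim dq_j\in[0,\infty]$ exists for every $j\ge1$.

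**Lemma 1.** *One of the following two cases holds.*

*(A) Some $c_j$ is finite. If $j$ is the first such index, then $\lambda\to0$, $\sum_{i>j}dq_i=o(a)$, and $a\to j-1+\gamma(c_j)$. If this limit is zero, then $a\sim dq_1\sim d\lambda$.*

*(B) Every $c_j$ is infinite. Then $b=\max\{j:dq_j\ge1\}$ tends to infinity, and $a\sim\sum_{j\ge1}\min\{1,dq_j\}\sim b$. Moreover, $dq_j\ge d^\varepsilon$ for $j\le(1-\varepsilon)b$.*

*In both cases*
$$
da=\Omega(d^{1/4}\Lambda^3),\qquad \min\{1,\lambda\}=o(a). \tag{7}
$$

*Proof.* In case (A) we have $q_j\to0$, which forces $\lambda\to0$. The other claims follow from $q_{i+1}\le\lambda q_i$ and the properties of $\gamma$.

In case (B) we use that Poisson tails are log-concave and $q_0=1$, so that $q_j^{1/j}$ is nonincreasing. Hence $q_j\ge d^{-j/b}$ for $j\le b$, and $q_j\le d^{-j/(b+1)}$ for $j>b$. The second bound gives $\sum_{j>b}dq_j\le1+(b+1)/\log d=o(b)$, and the claims follow.

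Finally, $a\ge\gamma(dq_1)=\Omega(\min\{1,d\lambda\})$. Since $d^{-7/4}\le\lambda<d^{1/4}$, this gives the first part of (7). It also gives the second part in case (A), while in case (B) we have $a\to\infty$. ∎

Let $U$ and $V$ be disjoint sets of size $D$. Let $R_u$, for $u\in U\cup V$, be independent uniform $m$-subsets of a set of size $n'\ge2m$. The size $L$ of the intersection of two of them is hypergeometric, with
$$
\frac{\mathbb P(L=j+1)}{\mathbb P(L=j)}=\frac{(m-j)^2}{(j+1)(n'-2m+j+1)}. \tag{8}
$$
For $j\ge1$ let $H_j$ be the bipartite graph that joins $u\in U$ to $v\in V$ when $|R_u\cap R_v|\ge j$. Let $\nu_j$ be its matching number, and let $\rho_j=\mathbb P(L\ge j)$.

Whatever the value of $R_u$, the edge $uv$ has conditional probability $\rho_j$. By removing leaves one at a time, we see that a given tree with $e$ edges is present with probability exactly $\rho_j^e$.

We use Theorems 1 and 2 of Bordenave, Lelarge and Salez (2013) in the following form. If a sequence of finite graphs converges in the local weak sense to the Galton–Watson tree with $\mathrm{Poisson}(c)$ offspring, then the fraction of vertices covered by a maximum matching tends to $\gamma(c)$.

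**Lemma 2.** *Let $\mu=D\rho_j$.*

1. *We have $\mu/(1+\sqrt\mu)^2\le\mathbb E[\nu_j]/D\le\min\{1,\mu\}$.*
2. *Suppose that $j$ is fixed, $D,m\to\infty$, $m^2/n'\to0$ and $\mu\to c\in(0,\infty)$. Then $\mathbb E[\nu_j]/D\to\gamma(c)$.*

*Proof.* The upper bound in part 1 counts vertices and edges. For the lower bound, the weights $1/\max\{\deg u,\deg v\}$ on the edges form a fractional matching of a bipartite graph, so their sum is at most $\nu_j$. Given that $uv$ is an edge, each of the two degrees is distributed as $1+\mathrm{Bin}(D-1,\rho_j)$. Their maximum therefore has mean at most $1+\mu+\sqrt{2\mu}$, and Jensen's inequality gives the bound.

For part 2, fix a root vertex, a radius $r$, and a finite rooted tree $\mathsf T$ of height at most $r$. Let $\mathsf T$ have $e$ edges, and let $i$ be the number of its vertices at depth less than $r$, which we call inner. There are $(1+o(1))D^e/|\mathrm{Aut}(\mathsf T)|$ possible copies of $\mathsf T$ at the root. Each is present with probability $\rho_j^e$. Condition on the presence of one of them.

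Along any path of the copy, the sets $R^{(0)},R^{(1)},\dots$ form a Markov chain. By symmetry and (8), an element of the current set belongs to the next one with probability $\mathbb E[L\mid L\ge j]/m=(j+o(1))/m$. Any other element belongs to it with probability at most $m/(n'-m)$. Hence
$$
\mathbb E|R^{(0)}\cap R^{(s+1)}|\le\frac{j+o(1)}m\,\mathbb E|R^{(0)}\cap R^{(s)}|+o(1).
$$
It follows that $\mathbb E|R^{(0)}\cap R^{(s)}|=o(1)$ for $s\ge2$. So the copy is an induced subgraph with probability $1-o(1)$.

Now condition also on the sets of the copy, and let $i_U$ and $i_V$ count its inner vertices on the two sides. The other sets are independent. The probability that no outside vertex is adjacent to an inner vertex is thus at least $(1-i_U\rho_j)^D(1-i_V\rho_j)^D$, which tends to $\exp(-ci)$.

The ball of radius $r$ at the root is therefore isomorphic to $\mathsf T$ with probability at least
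$$
(1-o(1))\,c^e\exp(-ci)/|\mathrm{Aut}(\mathsf T)|.
$$
The limit is the corresponding Galton–Watson probability. These limits sum to one over $\mathsf T$, so the lower bounds imply convergence in distribution of the ball. Now apply the quoted result to the disjoint union of the graphs $H_j$ over all the equally likely outcomes $(R_u)$. ∎

Let $\Phi$ be the largest weight of a matching between $U$ and $V$, where the pair $(u,v)$ has weight $|R_u\cap R_v|$.

**Lemma 3.** *Let $k\ge1$, and suppose that $D/d$, $m/d^k$ and $n'/n$ are all $1+O(d^{-1/3})$. Then for every fixed $\varepsilon\in(0,1)$,*
$$
\mathbb P(|\Phi-da|>\varepsilon da)=O(n^{-3}).
$$

*Proof.* We first compare $L$ with a Poisson variable. We have $m/n'=O(d^{-3/4})$, and so the ratio (8) is at most $2\lambda/(j+1)$. It follows that $\rho_j\le(2\lambda)^j/j!$, and the same bound holds for $q_j$. With $J=\lceil10d^{1/4}\rceil$ this gives
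$$
\sum_{j\ge J}(\rho_j+q_j)=O(n^{-10}).
$$
For $j\le J$ the ratio (8) equals $(1+O(d^{-1/3}))\lambda/(j+1)$, and $Jd^{-1/3}\to0$. The two mass functions therefore agree on $\{0,\dots,J\}$ up to a uniform factor $1+o(1)$. Thus $\rho_j=(1+o(1))q_j+O(n^{-10})$, uniformly for $j\le J$.

Next we show that $\mathbb E[\Phi]\sim da$. For every $j$,
$$
j\nu_j\le\Phi\le\sum_{i\ge1}\nu_i. \tag{9}
$$
In case (B) of Lemma 1, apply part 1 of Lemma 2 to both sides, taking $j=\lfloor(1-\varepsilon')b\rfloor$ on the left with $\varepsilon'$ arbitrarily small.

In case (A), let $j$ be the first index with $c_j<\infty$. The right side of (9) and Lemmas 1 and 2 give $\mathbb E[\Phi]\le(1+o(1))da$. The left side gives the matching lower bound if $j=1$. Used with index $j-1$, it also does so if $j\ge2$ and $c_j=0$.

There remains the case $j\ge2$ and $0<c_j<\infty$, in which $\lambda=\Theta(d^{-1/j})$. Here we expose the sets in two rounds. Let $m''=\lfloor m/\log d\rfloor$. We can arrange that $R_u\supseteq R'_u\cup R''_u$, where $R'_u$ and $R''_u$ are independent uniform sets of sizes $m-m''$ and $m''$.

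By (8), the graph $H_j$ of the first round has mean degree tending to $c_j$. The graph $H_{j-1}$ of the second round has mean degree $\Theta(d(\lambda/\log^2d)^{j-1})$, which tends to infinity. Take a maximum matching of the first graph. Its expected size is $(\gamma(c_j)+o(1))D$. By part 1 of Lemma 2, the second graph matches all but $o(D)$ of the remaining vertices, in expectation. Hence
$$
\mathbb E[\Phi]/D\ge j\gamma(c_j)+(j-1)(1-\gamma(c_j))-o(1)=a-o(1).
$$

It remains to prove concentration. Truncate the weights at $M=\lceil20(\lambda+\log n)\rceil$, and call the new optimum $\Phi'$. We have $\rho_M\le n^{-20}$ and $\Phi\le n^2$. So $\mathbb P(\Phi'\ne\Phi)\le n^{-18}$ and $\mathbb E[\Phi']\sim da$. Consequently each of the events $\{\Phi'\le(1+\varepsilon/2)da\}$ and $\{\Phi'\ge(1-\varepsilon/2)da\}$ has probability at least $n^{-2}$.

Changing one set changes $\Phi'$ by at most $M$, and the event $\Phi'\ge s$ is certified by at most $2\lceil s\rceil$ of the sets. Talagrand's inequality (Janson, Łuczak and Ruciński, 2000, Theorem 2.29) then gives
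$$
\mathbb P(\Phi'\le s-t)\,\mathbb P(\Phi'\ge s)\le\exp\Big(-\frac{t^2}{8M^2\lceil s\rceil}\Big).
$$
Take $t=\varepsilon da/2$, first with $s=(1+\varepsilon)da$ and then with $s=(1-\varepsilon/2)da$. By (7) the right side is $O(n^{-10})$ both times, and the lemma follows. ∎

## 5 Optimal Coupling Times on Random Graphs

We will repeatedly use the disjointness bound of Erdős and Tetali (1990). If a family of subgraphs has $\mu$ members present on average, then $s$ edge-disjoint members are present with probability at most $\mu^s/s!$. So with probability $1-O(n^{-10})$, every edge-disjoint collection of present members has size $O(\mu+\log n)$. This includes the usual bound for a binomial variable.

**Lemma 4.** *Let $k\ge1$. With high probability all degrees of $G$ are $d(1+O(\sqrt{\log n/d}))$, and*
$$
K:=\max_{s,t}\max_{\ell\le2k-1}N_\ell(s,t)=\tilde O(1),\qquad B=\tilde O(\Lambda).
$$

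*Proof.* The degree estimate is Chernoff's bound. It implies that balls of radius $i\le2k$ have $O(d^i)$ vertices.

Fix vertices $s$ and $t$, possibly equal. We build the union of all non-backtracking walks of length at most $2k-1$ from $s$ to $t$, starting from these two vertices. While some such walk has an edge that has not been added, follow it from its first such edge. Add edges and vertices until it reaches a vertex that is already present. Because the walk does not backtrack, this step adds $e\le2k-1$ edges and $e-1$ vertices.

During the first $\lceil\log n\rceil$ steps only $O(\log^2n)$ vertices are present. The expected number of sequences of that many steps is therefore at most
$$
\Big(O(\log^4n)\sum_{e\le2k-1}n^{e-1}p^e\Big)^{\lceil\log n\rceil}=\big(O(d^{-3/4}\log^4n)\big)^{\lceil\log n\rceil}\le n^{-3}.
$$
So with high probability all these unions have $O(\log^2n)$ vertices.

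We next use the scarcity of short cycles, as in Lubetzky and Sly (2010). Let $r=\max\{1,\lfloor k/3\rfloor\}$. Let $G_s$ consist of the edges that have an endpoint within distance $r-1$ of $s$. For $r=1$ this is a star.

For $r>1$, breadth-first search from $s$ tests $O(d^{2r-1})$ pairs that could close a cycle, and $d^{2r}\le n^{5/12}$. Two of these tests succeed with probability $O((d^{2r}/n)^2)=O(n^{-7/6})$. So with high probability every $G_s$ has at most one cycle.

In such a graph at most two non-backtracking walks have given endpoints and length, one for each direction around the cycle. Since $2k-1\le9r$, we can cut a walk into at most nine pieces of prescribed lengths at most $r$. The cut points lie in the union considered above. Hence $K\le2^9\,O(\log^2n)^8$.

Finally, consider the walks counted by $N_{2k}(s,t)$ for $s\ne t$. At most $2kK^2$ of them revisit $s$. For the others, the second vertex is within distance $2k-1$ of $t$ in $G-s$. The set of such vertices has size $O(d^{2k-1})$ and is independent of the edges at $s$. With high probability, for all $s\ne t$, it contains $O(\lambda+\log n)$ neighbors of $s$. Each of them accounts for at most $K$ walks. ∎

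**Lemma 5.** *Let $k\ge1$. With high probability both $F^+$ and $F^-$ equal $(1+o(1))da$.*

*Proof.* Fix $\varepsilon>0$ and $x\ne y$. Each estimate below either follows from the event of Lemma 4 or fails with probability $O(n^{-3})$. A union bound over $x$ and $y$ will therefore finish the proof.

*Exploration.* Run breadth-first search from the two roots $x$ and $y$. Reveal all pairs that have an endpoint within distance $k-1$ of a root. This produces a forest of depth $k$. Let $A$ be its last layer, and let $Z$ be the set of vertices outside it. Pairs inside $A\cup Z$ remain unrevealed.

We have $d^k/n\le d^{-3/4}$. Chernoff's bound, applied vertex by vertex, shows that each vertex above the last layer has $d(1+O(\sqrt{\log n/d}))$ children. Call a revealed edge *surplus* if it is not in the forest. Only $O(d^{2k-1})$ of the tested pairs could be surplus edges, so there are $O(\lambda+\log n)$ such edges.

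Let $U$ and $V$ be the sets of children of $x$ and $y$. For $u\in U\cup V$ let $A_u$ be the set of its descendants in $A$, with $A_u=\{u\}$ when $k=1$. Put
$$
R_u=\{z\in Z:z\text{ has a neighbor in }A_u\}.
$$
Given the exploration, these sets are independent, and they are uniform given their sizes. Their sizes are $d^k(1+\tilde O(d^{-1/2}))$, again by Chernoff's bound.

Let $\Phi$ be their assignment value. It is monotone under enlarging the sets and under adding indices. It therefore lies stochastically between the values of the two models of Lemma 3 with $n'=|Z|$, $D=\lfloor d(1\pm d^{-1/3})\rfloor$ and $m=\lfloor d^k(1\pm d^{-1/3})\rfloor$. Hence
$$
|\Phi-da|\le\varepsilon da. \tag{10}
$$

*Upper bound on $F^+(x,y)$.* Consider any matched set of bridges. We claim that a given vertex $z$ occurs among $w_0,\dots,w_{2k}$ in only $\tilde O(\Lambda)$ of them. By symmetry it suffices to treat $w_i=z$ with $i\le k$. The initial segment $(x,w_0,\dots,w_i)$ determines $w_{2k}$. If $i=0$, there is one such segment, and it has at most $B$ continuations. If $i\ge1$, there are at most $N_{i+1}(x,z)\le\max\{K,B\}$ segments, and each has at most $K$ continuations. This proves the claim.

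Discard the $\tilde O(\Lambda^2)$ bridges in which some $w_i$ is an endpoint of a surplus edge. A remaining bridge does not backtrack, so it descends the forest from both ends:
$$
w_0\in U,\quad w_{k-1}\in A_{w_0},\quad w_k\in A\cup Z,\quad w_{k+1}\in A_{w_{2k}},\quad w_{2k}\in V.
$$
Call it *regular* if $w_k\in Z$ and $w_k$ has exactly one neighbor in each of $A_{w_0}$ and $A_{w_{2k}}$. A regular bridge is determined by $(w_0,w_k,w_{2k})$. The matched set therefore contains at most $\Phi$ regular bridges.

Suppose that $k\ge2$. In an irregular bridge, $w_k$ is the center of a star of one of two kinds. The first kind has two edges and lies inside $A$. The second has its center in $Z$ and three leaves in $A$, two of them in the same $A_u$. The expected number of such stars is
$$
O(d^{3k}p^2+nd^{3k-1}p^3)=O(\lambda^2d^{2-k})=O(\lambda^2).
$$
A maximal edge-disjoint collection of them has $O(\lambda^2+\log n)$ vertices, and these include the center of every such star. By the claim there are $\tilde O(\Lambda^3)$ irregular bridges.

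Suppose that $k=1$. Then an irregular bridge has $w_1\in A$, and $d<n^{4/7}$. For two vertices of $A$, the number of common neighbors in $A$ is binomial with mean $O(n^{-2/7})$. So with probability $1-O(n^{-4})$ no pair has more than $20$. Also $A$ spans $O(\lambda d+\log n)$ edges. This leaves $O(d\min\{1,\lambda\}+\log n)$ possible vertices $w_0$, each with at most $20$ irregular bridges in the matched set.

In both cases (7) gives $F^+(x,y)\le\Phi+o(da)$.

*Lower bound on $F^-(x,y)$.* Take a matching that attains $\Phi$, chosen as a function of the sets $R_u$. For each of its pairs $(u,v)$ and each $z\in R_u\cap R_v$, choose uniformly a neighbor of $z$ in $A_u$ and one in $A_v$. Follow the forest from them to $x$ and to $y$. This gives a matched set of $\Phi$ bridges, which is already spread if $k=1$.

Let $k\ge2$. Given the exploration and the sets $R_u$, the chosen neighbors are independent, and each is uniform in its set $A_u$. A child of $u$ accounts for at most a fraction $2/d$ of $A_u$. We may restrict to outcomes in which every $|R_u\cap R_v|$ is at most $\sqrt d$, since these sizes are bounded by $B$.

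Go through the bridges in order, and discard each one that shares $w_1$ or $w_{2k-1}$ with an earlier one. Given the earlier choices, a bridge is discarded with probability at most $4/\sqrt d$. So $O(\Phi/\sqrt d+\log n)$ bridges are lost, and the rest form a spread set. Thus $F^-(x,y)\ge\Phi-o(da)$.

Since $F^-(x,y)\le F^+(x,y)$, the lemma follows from (10). ∎

**Theorem 2.** *There is an absolute constant $C_0$ such that under (2), with $t_*$ as in (3),*
$$
\max_{x\ne y}\left|\frac{W_{bc}(x,y)}{t_*}-1\right|\longrightarrow0\qquad\text{in probability.}
$$

*Proof.* Let $k\ge1$. By Lemma 4 and (7), with high probability $B=o(d)$ and $B^2=o(da)$. Since $k\sqrt{\log n/d}\to0$, both $\delta(\delta-4)^k$ and $\Delta^{k+1}$ are $(1+o(1))d^{k+1}$. By Lemma 5, both bounds of Theorem 1 equal $(1+o(1))d^k/a$.

Let $k=0$. Then $d\ge n^{4/7}$ and $d\lambda=p\to0$, so Lemma 1 gives $t_*\sim n/d$. Whenever $d^2/(n\log n)\to\infty$, Chernoff's bound shows that with high probability all degrees are $(1+o(1))d$ and all pairs have $(1+o(1))d^2/n$ common neighbors. Then $\kappa=(1+o(1))d/n$ uniformly off the diagonal, and (4) completes the proof. ∎

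## 6 Properties of Optimal Couplings

We first make $t_*$ explicit. If $\lambda\to\infty$ and $(\log d)/\lambda\to\zeta\in[0,\infty]$, then case (B) of Lemma 1 and Cramér's theorem for the Poisson law give
$$
a/\lambda\to z,\qquad\text{where }z\in[1,\infty]\text{ solves }z\log z-z+1=\zeta. \tag{11}
$$

**Corollary 1.** *Let $d=n^\alpha$ with $\alpha\in(0,1)$ fixed. Let $i\ge1$ be an integer, and when $\alpha<1/(2i)$ put $s=\alpha/(1-2i\alpha)$. With high probability, uniformly over $x\ne y$,*
$$
W_{bc}(x,y)\sim
\begin{cases}
n/d^i, & \frac1{2i}<\alpha<\frac1{2i-1},\\[4pt]
\dfrac{\sqrt n\,\log\log n}{\alpha\log n}, & \alpha=\frac1{2i},\\[8pt]
d^i/\lfloor s\rfloor, & \frac1{2i+1}\le\alpha<\frac1{2i},\ s\notin\mathbb Z,\\[4pt]
d^i/\big(s-1+\gamma(1/s!)\big), & \frac1{2i+1}\le\alpha<\frac1{2i},\ s\in\mathbb Z.
\end{cases}
$$

*Proof.* In the first case, either $k=i$ and $a\sim\lambda$ by (11), or $k=i-1$ and $a\sim d\lambda$ by Lemma 1. In the second case $\lambda=1$, so $a\sim b\sim\log d/\log\log d$. In the last two cases $k=i$ and $dq_j\sim d^{1-j/s}/j!$, so case (A) of Lemma 1 applies. ∎

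Since $\gamma(1)=0.544\ldots$, this gives the two values quoted in the abstract. In particular, adding edges can slow the optimal coupling down by a polynomial factor.

Łuczak and Prałat (2010) show that the cop number is $\Theta(d^i)$ for $\frac1{2i+1}<\alpha<\frac1{2i}$, and is $n/d^i$ up to a logarithmic factor for $\frac1{2i}<\alpha<\frac1{2i-1}$. The exponents agree with ours, although we know of no reduction between the two problems.

Next we show that a coupling which minimizes the mean of $\tau$ also minimizes its tail probabilities, up to $o(1)$.

**Corollary 2.** *With high probability the following holds for all $x\ne y$ and each fixed $z\ge0$. Every bicausal coupling satisfies $\mathbb P(\tau>zt_*)\ge e^{-z}-o(1)$. Every optimal Markovian coupling satisfies $\mathbb P(\tau>zt_*)=e^{-z}+o(1)$.*

*Proof.* Let $w_-$ and $w_+$ be the smallest and largest off-diagonal values of $W_{bc}$. Put $m_t=\mathbb E[W_{bc}(X_t,Y_t)I\{\tau>t\}]$, so that $w_-\mathbb P(\tau>t)\le m_t\le w_+\mathbb P(\tau>t)$. By (1) we have $m_{t+1}\ge m_t-\mathbb P(\tau>t)$, with equality for an optimal Markovian coupling. Hence
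$$
\mathbb P(\tau>t)\ge\frac{w_-}{w_+}\Big(1-\frac1{w_-}\Big)^t\ \text{ in general},\qquad
\mathbb P(\tau>t)\le\frac{w_+}{w_-}\Big(1-\frac1{w_+}\Big)^t\ \text{ in the optimal case}.
$$
Theorem 2 gives $w_\pm\sim t_*$. These tend to infinity by (4), since $\max_{u\ne v}\kappa(u,v)\to0$. ∎

Finally we return to the greedy coupling of Example 1.

**Corollary 3.** *With high probability, uniformly over $x\ne y$, the ratio $\mathbb E^{Q_W}_{x,y}[\tau]/W_{bc}(x,y)$*

1. *tends to $1$ if $d/\sqrt{n\log n}\to\infty$;*
2. *stays bounded away from $1$ if $d=O(\sqrt{n\log n})$;*
3. *tends to infinity if $d=o(\sqrt{n\log n})$.*

*Proof.* Part 1 follows from (4) and the last paragraph of the proof of Theorem 2.

In parts 2 and 3 we have $k\ge1$, and $\bar\kappa:=\max_{u\ne v}\kappa(u,v)\le B/\delta=\tilde O(d^{-3/4})$. Let $t_0=\lceil\log n\rceil$, so that $(1-\bar\kappa)^{t_0}\to1$. The eigenvalue bound quoted in Section 1 gives $P^{t_0}(x,u)\le(1+o(1))/n$ for all $x$ and $u$.

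Between off-diagonal states we have $Q_W\le(1-\bar\kappa)^{-1}P\otimes P$. Also $\sum_{u\ne v}\kappa(u,v)\le n\Delta^2/\delta$. So, uniformly for $t\ge t_0$,
$$
\mathbb P(\tau=t+1)\le(1+o(1))\frac dn\,\mathbb P(\tau>t-t_0)\le(1+o(1))\frac dn\,\mathbb P(\tau>t).
$$
Since $\mathbb P(\tau>t_0)\to1$, it follows that $\mathbb E^{Q_W}_{x,y}[\tau]\ge(1-o(1))n/d$.

By Theorem 2 the ratio is then at least $(1-o(1))d^{k-1}a/\lambda$. For $k\ge2$ this tends to infinity, because $a=\Omega(\min\{1,d\lambda\})$ and $\lambda<d^{1/4}$. For $k=1$ we have $\lambda=d^2/n$ and $\log d=\Theta(\log n)$. The claims then follow from (7) along subsequences where $\lambda$ is bounded, and from (11) along those where $\lambda\to\infty$. ∎
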